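# Rough errors and smooth responses in step regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the regression function be a step function with $m$ jumps whose steps all have probability below $1/2$, and let the response density be Hölder of order $s\ge 2$ on the real line. For almost all heights we prove the following. The error density is Hölder of every order below $s-1$, but need not be Hölder of any order above $s-1$. Over classes without moment bounds, it can nevertheless be estimated at a point with the optimal rate $n^{-s/(2s+1)}$ if $m<6s$, though not by a kernel estimator with a fixed kernel and deterministic bandwidth. For $m>6s$ no estimator has this rate, and we determine the minimax exponent.

## 1 Introduction

Suppose that $Y=r(X)+\varepsilon$, with an error $\varepsilon$ that has density $f$ and is independent of the covariate $X$. Let $r$ be a step function with a known number $m$ of jumps, so that $r(X)$ takes values $b_0,\dots,b_m$ with probabilities $p_0,\dots,p_m$. We call these the heights and the weights. The response has density
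$$h(y)=\sum_{j=0}^m p_jf(y-b_j).$$
Müller, Schick and Wefelmeyer (2015) estimate $f$ by a residual-based kernel estimator and use this formula to estimate $h$. They assume that $f$ is smooth, and remark that the two densities have the same order of smoothness. Their results use only that $h$ inherits the smoothness of $f$. We ask about the converse. If $h$ is smooth, how smooth must $f$ be, and how well can it be estimated? The question arises because the biases of the response-based kernel estimator and of their convolution estimator are both governed by $h$.

If one weight exceeds $1/2$, the converse is true and easy. We assume that all weights are below $1/2$ and that $h$ is Hölder of order $s\ge2$ on the real line, and we exclude a Lebesgue null set of heights. Theorem 1 shows that the guaranteed order of smoothness of $f$ is then $s-1$, apart from the endpoint. Theorem 2 shows that, over a class without moment bounds, a kernel estimator with deterministic bandwidth cannot have a rate exponent better than $(s-1)/(2s-1)$, even if it uses the true errors.

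Other estimators do better. Set
$$\sigma=s\quad\text{if } m\le 6s,\qquad\qquad \sigma=s-\frac{m-6s}{2(m-4)}\quad\text{if } m>6s. \tag{1.1}$$
Theorems 3 and 4 show that the minimax rate for $f(x)$ over the same class is $n^{-\sigma/(2\sigma+1)}$. This holds exactly for $m<6s$, and up to arbitrarily small powers of $n$ for $m\ge6s$. With fewer than $6s$ jumps the lost derivative therefore costs nothing. With more than $6s$ jumps it has a cost, which tends to half a derivative as $m$ grows. Our estimator uses $s$, but not the true jump points, heights or weights.

For estimation of error densities under smoothness assumptions on $f$ see Efromovich (2005). For convolution estimators when $r(X)$ has a density see Schick and Wefelmeyer (2013). Mixtures with two unequal weights are inverted in Butucea and Vandekerkhove (2014). Deconvolution with a characteristic function that has zeros is studied by Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). Closest in spirit is Johnstone and Raimondo (2004), where Diophantine approximation determines minimax rates for periodic boxcar deconvolution.

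In these deconvolution problems the target is assumed smooth, and the data say little about frequencies at which the convolving characteristic function is small. Here the residuals carry information on all frequencies, and it is the smoothness assumption that says little about those frequencies. Our frequency-dependent threshold resembles the ridge function of Hall and Meister (2007), but we keep the frequencies that they damp.

Remark 1 shows that the loss of smoothness does not affect the convolution estimator for $h$. Remark 2 concerns moments and exceptional heights, and Remark 3 discrete covariates.

## 2 Results

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, where $X$ has a continuous distribution function. Let $r=\sum_{j=0}^m b_j\mathbf 1_{A_j}$ for a partition of the line into intervals $A_0,\dots,A_m$ with $p_j=P(X\in A_j)>0$. Then $h=\mu*f$ with $\mu=\sum p_j\delta_{b_j}$.

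We write $u^{\rm ft}(t)=\int e^{ity}u(y)\,dy$. For $s=l+\alpha$ with integer $l$ and $0<\alpha\le1$, the Hölder norm $\|u\|_{(s)}$ is the sum of the sup-norms of $u,\dots,u^{(l)}$ and the $\alpha$-Hölder constant of $u^{(l)}$.

If some $p_j>1/2$, a Neumann series inverts $\mu$ and gives $\|f\|_{(s)}\le\|h\|_{(s)}/(2p_j-1)$. From now on we assume
$$s\ge2\qquad\text{and}\qquad \max_j p_j<1/2. \tag{2.1}$$
In particular $m\ge2$. Put $\beta=(b_1-b_0,\dots,b_m-b_0)$ and
$$\Phi(\theta)=p_0+\sum_{j=1}^mp_je^{i\theta_j},\qquad \phi(t)=\sum_{j=0}^mp_je^{itb_j}=e^{itb_0}\Phi(t\beta).$$

Since $h^{\rm ft}=\phi f^{\rm ft}$, we need to know how often $\phi$ is small. The letters $T$ and $L$ always denote numbers in $\{1,2,4,\dots\}$. Set
$$I_T=\{t:T/2\le|t|\le2T\},\qquad S(T,L)=\{t\in I_T:|\phi(t)|\le3/L\}.$$
Let $|S(T,L)|$ be the Lebesgue measure of this set, and $D(T,L)$ the area of $\{(t,t')\in S(T,L)^2:|t-t'|\le L\}$. Proofs not given here are in Section 3.

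**Lemma 1.** *Fix weights satisfying (2.1). For almost all heights and every $\eta>0$ there is a constant $C$ such that*

(a) *$|k\cdot\beta|\ge C^{-1}|k|^{1-m-\eta}$ for all nonzero $k\in\mathbb Z^m$;*

(b) *$|S(T,L)|\le CTL^{\eta-2}$;*

(c) *$D(T,L)\le CTL^{\eta-3}$ if $L^2\le T$;*

(d) *$T^{-1-\eta}\le\min_{t\in I_T}|\phi(t)|\le T^{-1+\eta}$ for all $T\ge C$.*

We call such heights *typical*.

**Theorem 1.** *Assume (2.1), and let the heights be typical.*

(a) *If $\|h\|_{(s)}\le M$ and $0<s'<s-1$, then $f$ has a version with $\|f\|_{(s')}\le C$, where $C$ does not depend on $f$.*

(b) *There is a positive symmetric density $f$ with $\|h\|_{(s)}<\infty$ that is not Hölder of any order $s'>s-1$ on any interval. For $s\ge4$ it has finite variance.*

We turn to estimation of $f(x)$ at a fixed point $x$, using the continuous version of $f$. As we assume no moments, we center the error by a bounded function. Let $f_0$ be the standard normal density, and fix $M>\max\{1,\|f_0\|_{(s)}\}$. Let $\mathcal F$ be the class of densities $f$ with
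$$\|\mu*f\|_{(s)}\le M,\qquad E\arctan\varepsilon=0,\qquad P(|\varepsilon|\le M)\ge1/2 .$$
The last two conditions serve only to estimate $r$.

Consider first the kernel estimator $\bar f(x)=n^{-1}\sum_{i}K_\lambda(x-\varepsilon_i)$ based on the true errors, where $K_\lambda(y)=K(y/\lambda)/\lambda$.

**Theorem 2.** *Assume (2.1), and let the heights be typical. Let $K$ be bounded and integrable with integral one. For every $\eta>0$ and all large $n$,*
$$\inf_{0<\lambda\le1}\ \sup_{f\in\mathcal F}E(\bar f(x)-f(x))^2\ge n^{-2(s-1)/(2s-1)-\eta}.$$

To construct a better estimator, we start from estimators $\hat A_j$ and $\hat b_j$ of the steps and heights. Let $\hat p_j$ be the proportion of covariates in $\hat A_j$, and set $\hat\varepsilon_i=Y_i-\hat b_j$ for $X_i\in\hat A_j$. Let $N$ be the number of observations assigned to a wrong step. We require
$$\hat b_j-b_j=O_p(n^{-1/2}),\qquad \hat p_j-p_j=O_p(n^{-1/2}),\qquad N=O_p(\log^2n), \tag{2.2}$$
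uniformly over $\mathcal F$. Section 3 gives simple estimators with these properties.

Take $\sigma$ from (1.1), put $\gamma=\sigma/(2\sigma+1)$, and fix a small $\delta>0$. Define $T_0$, $T_1$ and, for $T_0\le T\le T_1$, the numbers $L_T$ by rounding
$$n^{1/(2\sigma+1)},\qquad n^{\gamma/(s-1)+\delta},\qquad (T/T_0)^{1/3+\delta}$$
down to powers of two. Let $\chi$ be smooth and even with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and let $\psi(t)=\chi(t)-\chi(2t)$. With $\hat\phi(t)=\sum\hat p_je^{it\hat b_j}$, our estimator is
$$\hat f(x)=\frac1{2\pi n}\sum_{i=1}^n\int\cos\big(t(x-\hat\varepsilon_i)\big)\Big(\chi(t/T_0)+\sum_{T_0<T\le T_1}\psi(t/T)\,\chi\big(L_T|\hat\phi(t)|\big)\Big)dt .$$
The first term in the bracket gives an ordinary kernel estimator with bandwidth $1/T_0$. The sum adds, roughly, those higher frequencies for which $|t||\hat\phi(t)|^3\le T_0$.

We have $\gamma/(s-1)\le2/5$ and
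$$\frac{4\gamma}{3(s-1)}-\frac{1-2\gamma}3\le\frac{3s+1}{3(s-1)(2s+1)}\le\frac7{15}.$$
We can therefore take $\delta$ so small that
$$T_1\le n^{9/20},\qquad T_1L_{T_1}=o(n^{1/2}),\qquad L_T^2\le T. \tag{2.3}$$

To handle the estimated parameters, let $v\in\mathbb R^{2m+2}$ and define $(\tilde p,\tilde b)=(p,b)+n^{-1/2}v$. Put $d_j=\tilde b_j-b_j$ and $\phi_v(t)=\sum\tilde p_je^{it\tilde b_j}$. Let $W_{v,T}$ have Fourier transform $\chi(t/T_0)$ if $T=T_0$, and $\psi(t/T)\chi(L_T|\phi_v(t)|)$ if $T>T_0$. Set
$$Z_T(v)=\frac1n\sum_{i=1}^n\sum_{j=0}^m\mathbf 1_{A_j}(X_i)\,W_{v,T}(x-\varepsilon_i+d_j).$$
Write $\Delta_Tf$ for the function with Fourier transform $\psi(t/T)f^{\rm ft}(t)$. The next two lemmas bound the bias and the variance in one frequency band.

**Lemma 2.** *Assume (2.1) and (2.3), and let the heights be typical. For $B,\eta>0$ and large $n$, uniformly in $f\in\mathcal F$, $|v|\le B$ and $T_0<T\le T_1$, with $L=L_T$,*
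$$\|\Delta_Tf-W_{v,T}*f\|_\infty\le CT^{-s}L^\eta\Big(\min\{L^{m/2},(TL)^{1/2}\}+n^{-1/2}(TL)^{3/2}\Big).$$

**Lemma 3.** *Under the assumptions of Lemma 2, uniformly in $f\in\mathcal F$ and $T_0\le T\le T_1$,*
$$E\sup_{|v|\le B}|Z_T(v)-EZ_T(v)|^2\le Cn^{-1}TL_T^{\eta-3}.$$

We now sum over the bands, taking $\eta$ small compared with $\delta$. By (2.2), the value $\hat v$ corresponding to $(\hat p,\hat b)$ is bounded in probability. Since $\|W_{v,T}\|_\infty\le CT$,
$$\hat f(x)=\sum_{T_0\le T\le T_1}Z_T(\hat v)+O(NT_1/n),$$
and the remainder is $o_p(n^{-1/2})$. We have $(1/3+\delta)(3-\eta)>1$. Hence the square roots of the bounds in Lemma 3 decay geometrically, and their sum is $O((T_0/n)^{1/2})=O(n^{-\gamma})$.

It remains to compare $f(x)$ with
$$\sum_TEZ_T(v)=\sum_jp_j\sum_TW_{v,T}*f(x+d_j).$$
By Theorem 1(a), $f(x+d_j)-f(x)=O(n^{-1/2+\eta})$, and the bands above $T_1$ contribute $O(T_1^{1-s+\eta})=O(n^{-\gamma})$. Because $s\ge2$ and $L_T\le T^{1/3+\delta}$, the last terms in Lemma 2 sum to $O(n^{-1/2+\delta+\eta})$. This is $o(n^{-\gamma})$ for small $\delta$. We are left with
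$$\sum_{T_0<T\le T_1}T^{-s}L_T^\eta\min\{L_T^{m/2},(TL_T)^{1/2}\}.$$

If $m<6s$, choose $\delta$ and $\eta$ with $(1/3+\delta)(m/2+\eta)<s$. The sum is then $O(T_0^{-s})=O(n^{-\gamma})$.

If $m\ge6s$, the sum has $O(\log n)$ terms. Up to a factor $n^{m\delta+\eta}$, each is at most
$$\min\{T^{-s}(T/T_0)^{m/6},\ T^{2/3-s}T_0^{-1/6}\}.$$
The first expression is nondecreasing in $T$, and the second is decreasing. They agree at the point $T_0^{(m-1)/(m-4)}$, where their value is $T_0^{-\sigma}=O(n^{-\gamma})$. We have proved the following.

**Theorem 3.** *Assume (2.1) and (2.2), and let the heights be typical. If $m<6s$ and $\delta$ is small enough, then*
$$\hat f(x)-f(x)=O_p(n^{-s/(2s+1)})$$
*uniformly over $\mathcal F$. If $m\ge6s$, then for each $\eta>0$ and all small enough $\delta$,*
$$\hat f(x)-f(x)=O_p(n^{-\sigma/(2\sigma+1)+\eta})$$
*uniformly over $\mathcal F$. If the true steps, heights and weights replace their estimators, the same rates hold for the root mean squared error.*

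The number $6s$ comes from the factor $L^{m/2}$ in the bias and the factor $L^{-3}$ in the variance. To show that it cannot be improved, we construct a perturbation of $f$ that is almost annihilated by $\mu$. Let $e_1,\dots,e_m$ be the unit vectors in $\mathbb Z^m$.

**Lemma 4.** *Assume (2.1) and $m\ge4$, and let $\eta>0$. For all large $R$ there are real numbers $c_k$, $k\in\mathbb Z^m$, vanishing for $|k|>R$, such that*
$$c_0=1,\qquad\sum_kc_k^2\le R^{2+\eta},\qquad\sup_k\Big|p_0c_k+\sum_{j=1}^mp_jc_{k-e_j}\Big|\le R^{-m/2+\eta}.$$

**Theorem 4.** *Assume (2.1), and let the heights be typical. For $m\le6s$ put $\rho_n=cn^{-s/(2s+1)}$ with a sufficiently small $c>0$. For $m>6s$ put $\rho_n=n^{-\sigma/(2\sigma+1)-\eta}$ with any $\eta>0$. Then, for large $n$,*
$$\inf_{\tilde f}\ \sup_{f\in\mathcal F}P\big(|\tilde f(x)-f(x)|\ge\rho_n\big)\ge1/4 .$$
*The infimum is over all estimators, including those that use $r$ and the distribution of $X$.*

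For example, let $s=2$. The rate exponent of the kernel estimators in Theorem 2 is at most $1/3$. The minimax exponent is $2/5$ for $2\le m\le12$. It is strictly smaller from $m=13$ on, and decreases to $3/8$.

**Remark 1.** Keep (2.1), (2.2) and typical heights. Let $f\in\mathcal F$, let $s$ be an integer, and let $h^{(s)}$ be continuous. Take a continuously differentiable kernel $K$ of order $s$ with compact support, and $\lambda=n^{-1/(2s+1)}$. The estimator $\sum p_j\bar f(y-b_j)$ has mean $K_\lambda*h(y)$, and its central limit theorem needs only that $f$ is bounded and continuous.

Now shift the errors belonging to one step by $O(n^{-1/2})$. By Theorem 1(a), the mean of $\bar f$ changes by $O(n^{-1/2+\eta})$. Integrating the derivative with respect to the shift shows that the centered part changes by $O_p(n^{-1}\lambda^{-3/2})$, uniformly in the shift. These terms are $o_p(n^{-s/(2s+1)})$, as are $\hat p_j-p_j$ and $N/(n\lambda)$. Hence the limit law for the convolution estimator in Theorem 2 of Müller, Schick and Wefelmeyer (2015) holds here without their differentiability assumption on $f$.

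**Remark 2.** A finite variance does not prevent a loss of smoothness for $2\le s<4$ either. Taking $R_l=t_l^{s/4}$ in the proof of Theorem 1(b) gives an $f$ with finite variance and no smoothness beyond order $3s/4$. The lower bounds in Theorem 2, and in Theorem 4 for $m>6s$, use densities whose variances are finite but not uniformly bounded. We do not determine the minimax rate for $m>6s$ under a uniform moment bound, and we do not treat a largest weight equal to $1/2$.

Some heights must be excluded from Theorem 1(a) when $s>2$. For equal weights and equally spaced heights we can take the $t_l$ in the same proof to be zeros of $\phi$, and $R_l=t_l^{s/2}$. Then $f$ has no smoothness beyond order $s/2$.

**Remark 3.** The covariate enters only through the step to which it belongs. All results therefore hold for a covariate with $m+1$ values and an arbitrary regression function whose values are typical. In this case $N=0$.

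## 3 Proofs

Constants $C$ may depend on all fixed quantities, but not on $f$, $n$, $T$, $L$ or $R$. We may take $\eta$ small. Let $Q$ be the uniform distribution on the torus $(\mathbb R/2\pi\mathbb Z)^m$. We begin with two facts about $\Phi$.

A zero of $\Phi$ is a closed planar polygon with sides $p_0$ and $z_j=p_je^{i\theta_j}$. Unless the weights are $(1/4,1/4,1/4,1/4)$, they can be split into three groups, each with sum below $1/2$. To see this, merge the two lightest groups as long as there are at least five; their total is at most $2/5$. Among four groups, the two lightest have total below $1/2$ unless all four have sum $1/4$. In that case a group with several members can be divided between two others.

The three sums are the side lengths of a nondegenerate triangle. Giving each weight the direction of its side, we obtain a point $\theta^*$ with
$$\Phi(\theta^*)=0,\qquad\Phi(3\theta^*)\ne0. \tag{3.1}$$
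Indeed, if $\Phi(3\theta^*)=0$, the tripled directions would close a triangle with the same side lengths. By the law of cosines, each exterior angle $a\in(0,\pi)$ would satisfy $\cos3a=\cos a$, so $a=\pi/2$. But the exterior angles add up to $2\pi$.

For four equal weights, a square gives a zero of $\Phi$. In every case there is thus a zero at which two of $z_1,\dots,z_m$ are not parallel.

The second fact is
$$Q(|\Phi|\le16/L)\le CL^{-2}\log(2L). \tag{3.2}$$
For $m=2$, every zero is a nondegenerate triangle, so $\Phi$ is a local diffeomorphism there and (3.2) follows. For $m\ge3$, $|\Phi|$ is distributed as the length of $\sum_{j=0}^mp_je^{i\theta_j}$ with $m+1$ independent uniform angles. The characteristic function of this planar vector is the product of Bessel functions $\prod_jJ_0(p_j|\xi|)=O((1+|\xi|)^{-2})$. Esseen's (1968) inequality bounds the probability of a disc of radius $a$ by $Ca^2$ times the integral of the modulus of the characteristic function over $|\xi|\le1/a$. This gives (3.2).

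**Proof of Lemma 1.** We use the first and second moment methods of metric number theory; see Harman (1998). It suffices to treat one $\eta$, and $\beta$ in a fixed cube $\mathcal B$. The set of $\beta\in\mathcal B$ with $|k\cdot\beta|\le|k|^{1-m-\eta}$ has volume at most $C|k|^{-m-\eta}$. The Borel–Cantelli lemma gives (a).

For (b) and (c), define
$$\Theta_u=\{\theta:|\Phi(\theta)|\le16/L,\ |\Phi(\theta+u\beta)|\le16/L\},\qquad G_L(\beta)=\int_{-L}^LQ(\Theta_u)\,du .$$
Fix $\theta$ and consider the volume of $\{\beta\in\mathcal B:|\Phi(\theta+u\beta)|\le16/L\}$. For $|u|\ge1/2$ it is at most $CL^{-2}\log(2L)$ by (3.2), because $\theta+u\beta$ has a bounded density on the torus. For $|u|<1/2$ it is at most $C\min\{1,(L|u|)^{-1}\}$, because for fixed $\beta_2,\dots,\beta_m$ the angle $\theta_1+u\beta_1$ is confined to an arc of length $C/L$. Integrating, and using (3.2) once more, we get
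$$\int_{\mathcal B}|S(T,L)|\,d\beta\le CTL^{-2}\log(2L),\qquad\int_{\mathcal B}G_L\,d\beta\le CL^{-3}\log^2(2L).$$

Let $L^2\le T$, $t\in I_T$ and $|u|\le L$. Substitute $\beta+\theta/t$ for $\beta$, with $\theta\in[0,2\pi)^m$. The coordinates of $u\theta/t$ are at most $4\pi/L$ in modulus. So if $t$ and $t+u$ lie in $S(T,L)$ after the substitution, then $t\beta+\theta\in\Theta_u$. Averaging over $\theta$ and integrating over $t$ and $u$ gives, with a larger cube $\mathcal B'$,
$$\int_{\mathcal B}D(T,L)\,d\beta\le CT\int_{\mathcal B'}G_L\,d\beta\le CTL^{-3}\log^2(2L).$$
Divide each of the three integrands by its bound below and sum over the powers of two. The resulting series have finite integrals. Hence, for almost all $\beta$ and every $\eta'>0$,
$$|S(T,L)|\le CT^{1+\eta'}L^{\eta'-2},\qquad G_L\le CL^{\eta'-3},\qquad D(T,L)\le CT^{1+\eta'}L^{\eta'-3},$$
the last for $L^2\le T$. This proves (b) and (c) when $T\le L^{m+1}$, and when $T$ is bounded.

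Now let $T>L^{m+1}$ be large. By (a), $|k\cdot\beta|>1/T$ for $0<\max_j|k_j|\le L$. For a closed subset $\Theta$ of the torus, let $\Theta^+$ be its $1/L$-neighborhood in the maximum norm. Convolve $C\mathbf 1_{\Theta^+}$ with the product Fejér kernel of order $L$. This gives a trigonometric polynomial $F\ge\mathbf 1_\Theta$ with mean $CQ(\Theta^+)$.

Take an integrable $w\ge\mathbf 1_{[-2,2]}$ whose Fourier transform is supported in $[-1,1]$. Only the constant term of $F$ contributes to $\int w(t/T)F(t\beta)\,dt$. Hence
$$|\{t\in I_T:t\beta\in\Theta\}|\le CT\,Q(\Theta^+).$$
It follows that $|S(T,L)|\le CTQ(|\Phi|\le16/L)$ and $D(T,L)\le CTG_L$. This completes (b) and (c).

If $\min_{I_T}|\phi|\le1/L$, then $S(T,L)$ contains an interval of length $1/(CL)$, since $\phi$ is Lipschitz. By (b), $L^{1-\eta}\le CT$. As $\eta$ is arbitrary, the lower bound in (d) follows.

For the upper bound, relabel so that $z_1$ and $z_2$ are not parallel at some zero of $\Phi$. Fix rationally independent $\beta_3,\dots,\beta_m$ and put
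$$\phi_*(t)=p_0+\sum_{j\ge3}p_je^{it\beta_j},\qquad\Lambda=\{t\in[T,2T]:|p_1-p_2|<|\phi_*(t)|<p_1+p_2\}.$$
Both inequalities are strict at the chosen zero. By Weyl's equidistribution theorem, $|\Lambda|\ge T/C$ for large $T$. For $t\in\Lambda$ choose angles $\omega(t)=(\omega_1(t),\omega_2(t))$ measurably such that
$$p_1e^{i\omega_1(t)}+p_2e^{i\omega_2(t)}=-\phi_*(t).$$

Write $\xi=(\beta_1,\beta_2)$. By rescaling a fixed smooth bump, take $F\ge0$ on the two-dimensional torus with mean one and support within $T^{\eta-1}$ of zero. Its Fourier coefficients satisfy $|F_k|\le1$ and $\sum_{|k|>J}|F_k|=o(1)$ for $J=T^{1-\eta/2}$. Thus
$$\int_\Lambda F(t\xi-\omega(t))\,dt=|\Lambda|+\sum_{0<|k|\le J}F_k\Xi_k+o(T),\qquad\Xi_k=\int_\Lambda e^{ik\cdot(t\xi-\omega(t))}dt. \tag{3.3}$$

Give $\xi$ an almost everywhere positive density whose characteristic function vanishes outside the unit disc. Then $|E\Xi_k\overline{\Xi_l}|$ is at most the area of $\{(t,t')\in\Lambda^2:|tk-t'l|\le1\}$. In particular $E|\Xi_k|^2\le2T/|k|$. If $k$ and $l$ are not parallel and $|l|\le J$, the set is empty, because
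$$|tk-t'l|\ge t|\det(k,l)|/|l|\ge T/J>1.$$
Grouping the indices as multiples of primitive vectors $k'$, we find
$$E\Big|\sum_{0<|k|\le J}F_k\Xi_k\Big|^2\le C\sum_{0<|k'|\le J}\Big(\sum_{1\le j\le J/|k'|}\Big(\frac T{j|k'|}\Big)^{1/2}\Big)^2\le CTJ\log T.$$
By Chebyshev's inequality, the integral in (3.3) vanishes with probability $O(T^{-\eta/2}\log T)$. This is summable over powers of two. If the integral does not vanish, then $|\phi(t)|\le T^{\eta-1}$ for some $t\in\Lambda$. The Borel–Cantelli lemma and Fubini's theorem finish the proof.

**Proof of Theorem 1.** Let $V$ be smooth and supported in $I_T$, and write $\|V\|_A$ for the $L_1$-norm of its inverse Fourier transform. Let $h_T$ have Fourier transform $\chi(4t/T)h^{\rm ft}(t)$. This is $h$ smoothed with a kernel of infinite order, so $\|h-h_T\|_\infty\le CT^{-s}$. Since $Vh_T^{\rm ft}=0$,
$$u^{\rm ft}=Vh^{\rm ft}\quad\text{implies}\quad\|u\|_\infty\le C\|V\|_AT^{-s}. \tag{3.4}$$

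Summing Lemma 1(b) over dyadic levels of $|\phi|$ gives
$$\int_{I_T}\min\{L,1/|\phi|\}^2dt\le CTL^\eta.$$
The Carlson–Beurling inequality $\|V\|_A^2\le C\|V\|_2\|V'\|_2$ now shows that
$$|V|+|V'|/L\le C\min\{L,1/|\phi|\}\quad\text{implies}\quad\|V\|_A\le CT^{1/2}L^{1/2+\eta}. \tag{3.5}$$

By Lemma 1(d), for large $T$ we can apply this to $V=\psi(t/T)/\phi(t)$ with $L$ of order $T^{1+\eta}$. Together with (3.4), this gives $\|\Delta_Tf\|_\infty\le CT^{1-s+3\eta}$. The low frequencies are controlled by $|f^{\rm ft}|\le1$. Bernstein's inequality gives $\|\Delta_Tf\|_{(s')}\le CT^{s'}\|\Delta_Tf\|_\infty$. For small $\eta$ these bounds are summable, which proves (a).

For (b), let $t,R\ge1$. The convolution of $\mu$ with $\chi(y/R)e^{ity}$ is
$$e^{ity}\sum_jp_je^{-itb_j}\chi((y-b_j)/R).$$
The sum and each of its derivatives are $O(|\phi(t)|+1/R)$. Hence
$$\|\mu*(\chi(\cdot/R)e^{it\,\cdot})\|_{(s)}\le Ct^s(|\phi(t)|+1/R). \tag{3.6}$$

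By Lemma 1(d) there are $t_l\ge2^{l^2}$ with $t_{l+1}\ge2t_l$, and $1\le R_l\le t_l$, such that $R_l=t_l^{1-o(1)}$ and $|\phi(t_l)|\le1/R_l$. Put $a_l=2^{-l}R_lt_l^{-s}=t_l^{1-s-o(1)}$ and
$$f(y)=c\Big(f_0(y)+\sum_la_l\chi(y/R_l)(1+\cos t_ly)\Big).$$
Since $\sum a_lR_l<\infty$, we can choose $c$ to make $f$ a density. For $s\ge4$ we also have $\sum a_lR_l^3<\infty$, so the variance is finite. By (3.6), $\|h\|_{(s)}<\infty$.

Let $w$ be a smooth density with compact support in a given open interval. All frequencies in the series other than $t_l$ are at distance at least $t_l/2$ from $t_l$. Integration by parts therefore gives
$$\int f(y)w(y)e^{-it_ly}dy=ca_l/2+O(t_l^{-s}).$$
If $f$ is Hölder of order $s'$ on the interval, the left side is $O(t_l^{-s'})$. This forces $s'\le s-1$.

**Proof of Theorem 2.** We first describe perturbations that stay in $\mathcal F$. For $R\ge1$ let
$$q_R(y)=0.9f_0(y)+0.1f_0(y/R)/R.$$
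This density is symmetric, satisfies $\|q_R\|_{(s)}\le\|f_0\|_{(s)}<M$, and gives mass above $0.6$ to $[-M,M]$. Fix smooth compactly supported $u_0,u_1$ that vanish at $x$ and satisfy
$$\int u_0=\int u_1\arctan=1,\qquad\int u_1=\int u_0\arctan=0.$$
For a function $u$ put $\bar u=u-u_0\int u-u_1\int u\arctan$. Both integrals are bounded by $2\|u\|_1$. Hence there is an $\epsilon_0>0$, independent of $R$, such that
$$\|\mu*u\|_{(s)}\le\epsilon_0\ \text{ and }\ |u|\le\epsilon_0q_R\quad\text{imply}\quad q_R+\bar u\in\mathcal F. \tag{3.7}$$

Given $\lambda\le1$, choose $T\in[C_0/\lambda,2C_0/\lambda)$ with a large constant $C_0$. By Lemma 1(d) there is a positive $t\in I_T$ with $|\phi(t)|\le T^{\eta-1}$. Set
$$R=T^{1-\eta},\qquad a=T^{1-s-2\eta},\qquad u(y)=a\chi(y/R)\cos(t(y-x)).$$
We have $|u|/q_R\le CaR\le CT^{-3\eta}$, and $\|\mu*u\|_{(s)}\le CT^{-\eta}$ by (3.6). So (3.7) applies. One integration by parts shows that $\|\bar u-u\|_\infty\le Ca/T$. Moreover $u(x)=a$, while
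$$|K_\lambda*u(x)|\le a|K^{\rm ft}(\lambda t)|+a\int_{|z|>R-|x|}|K(z)|\,dz\le a/2$$
for large $C_0$, by the Riemann–Lebesgue lemma.

Thus $\bar f(x)$ has absolute bias at least $a/6\ge\lambda^{s-1+2\eta}/C$ under $q_R$ or under $q_R+\bar u$. We use this bound for $\lambda\ge n^{-1/(2s-1)}$. For smaller $\lambda$, the variance under $f_0$ is at least $1/(Cn\lambda)$. Since $\eta$ is arbitrary, the theorem follows.

**Proof of (2.2).** For $f\in\mathcal F$, the function $d\mapsto E\arctan(\varepsilon+d)$ vanishes at zero and has derivative at least $\frac12(1+(M+|d|)^2)^{-1}$. Typical heights are distinct. Hence $E(\arctan Y\mid X)$ has the same jump points as $r$, with jumps bounded away from zero uniformly over $\mathcal F$.

Order the observations by their covariates, and let $w=\lceil\log^2n\rceil$. At each position, compute the absolute difference between the averages of $\arctan Y_i$ over the $w$ preceding and the $w$ following observations. Select a maximizing position, discard all positions within $2w$ of it, and continue until $m$ positions are selected.

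By Hoeffding's inequality, all the averages are uniformly within $o_p(1)$ of their conditional means. With probability tending to one, we therefore select one position within $w$ of each jump. This defines the $\hat A_j$ and gives the assertions on $N$ and $\hat p_j$.

Let $\hat b_j$ solve $\sum_{X_i\in\hat A_j}\arctan(Y_i-b)=0$. The sum is monotone in $b$ and differs by $O(N)$ from the sum over $X_i\in A_j$. Chebyshev's inequality at $b=b_j\pm Bn^{-1/2}$ and the derivative bound give $\hat b_j-b_j=O_p(n^{-1/2})$ uniformly.

**Proof of Lemma 2.** On $I_T$ we have $|\phi_v-\phi|+|\phi_v'-\phi'|\le CTn^{-1/2}$. By (2.3), this is at most $1/(2L)$ for large $n$. The function to be bounded has Fourier transform $Vh^{\rm ft}$, where
$$V(t)=\psi(t/T)\,\frac{1-\chi(L|\phi_v(t)|)}{\phi(t)}.$$
On the support of $V$ we have $|\phi_v|\ge1/L$ and $|\phi|\ge1/(2L)$. Hence (3.5) gives
$$\|V\|_A\le C(TL)^{1/2}L^\eta.$$

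For a second bound, let $V_v$ be defined like $V$, with $\phi_v$ in the denominator. Then $V-V_v=V(\phi_v-\phi)/\phi_v$. On the support of $V$, the quotient is $O(TLn^{-1/2})$ and its derivative is $O(TL^2n^{-1/2})$. By (3.5),
$$\|V-V_v\|_A\le Cn^{-1/2}(TL)^{3/2}L^\eta .$$

Let $\tilde\Phi$ and $\tilde\beta$ be formed from $\tilde p$ and $\tilde b$, and set $H=(1-\chi(L|\tilde\Phi|))/\tilde\Phi$. Then
$$V_v(t)=\psi(t/T)e^{-it\tilde b_0}H(t\tilde\beta).$$
Therefore $\|V_v\|_A\le\|\psi\|_A\sum_k|H_k|$, where the $H_k$ are the Fourier coefficients of $H$ on the torus.

Since $|\tilde\Phi-\Phi|\le1/(2L)$, the derivatives of $H$ of order $l$ are bounded by $C_lL^l\min\{L,1/|\Phi|\}$. By (3.2), their $L_2(Q)$-norms are $O(L^l\log(2L))$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_k|H_k|\le\Big(\sum_k(1+|k|/L)^{-2m}\Big)^{1/2}\Big(\sum_k(1+|k|/L)^{2m}|H_k|^2\Big)^{1/2}\le CL^{m/2}\log(2L).$$
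Now insert the smaller of the two bounds for $\|V\|_A$ into (3.4).

**Proof of Lemma 3.** Let $T>T_0$ and $L=L_T$. Consider any $W$ with $|W^{\rm ft}|\le\mathbf 1_{S(T,L)}$. With $h_L$ as in the proof of Theorem 1,
$$p_0f(y)\le h(y+b_0)\le h_L(y+b_0)+C/L,\qquad|h_L^{\rm ft}|\le\mathbf 1_{[-L,L]}.$$
Fourier inversion and Lemma 1(b) and (c) yield
$$\begin{aligned}E|W(x-\varepsilon)|^2&\le C\iint|W^{\rm ft}(t)W^{\rm ft}(t')h_L^{\rm ft}(t-t')|\,dt\,dt'+C\|W\|_2^2/L\\&\le CD(T,L)+C|S(T,L)|/L\le CTL^{\eta-3}.\end{aligned} \tag{3.8}$$

The Fourier transform of $W_{v,T}(\cdot+d_j)$ is
$$e^{-itd_j}\psi(t/T)\chi(L|\phi_v(t)|).$$
For $|v|\le B$ and large $n$, this function and its derivatives in $v$ vanish outside $S(T,L)$. They are bounded, because $TLn^{-1/2}\le1$ and $z\mapsto\chi(|z|)$ is smooth on the plane. By (3.8) and the independence of $X$ and $\varepsilon$, every partial derivative of $Z_T(v)$ of fixed order has variance at most $Cn^{-1}TL^{\eta-3}$.

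On a ball in $\mathbb R^{2m+2}$, Sobolev's inequality bounds the squared sup-norm by a constant times the sum of the squared $L_2$-norms of the derivatives of orders $0,\dots,m+2$. Apply it to $Z_T-EZ_T$ and take expectations.

For $T=T_0$ the argument is the same, with (3.8) replaced by $E|W(x-\varepsilon)|^2\le\|f\|_\infty\|W\|_2^2\le CT_0$.

**Proof of Lemma 4.** We use the following form of the method of stationary phase; see Hörmander (1983), Section 7.7. Let $\Psi$ be smooth and real, with nonsingular Hessian on a compact subset of $\mathbb R^d$. Then there are $C$ and $l$ such that
$$\Big|\int e^{iR\Psi(z)+i\xi\cdot z}a(z)\,dz\Big|\le CR^{-d/2}\|a\|_{C^l} \tag{3.9}$$
for all $R\ge1$, all $\xi\in\mathbb R^d$, and all smooth $a$ supported in that set.

We take $d=m+2$ and $\Psi(\theta,\zeta)=\operatorname{Re}(\bar\zeta\Phi(\theta))$ with $\zeta\in\mathbb C$. First we locate the singular Hessians. Take $\theta^*$ from (3.1), and let $z_j=p_je^{i\theta_j^*}$. In the coordinates $(\theta,\bar\zeta,\zeta)$, the Hessian of $2\Psi$ at $(\theta^*,\zeta)$ is the diagonal matrix with entries $-\bar\zeta z_j-\zeta\bar z_j$, bordered by the vectors $(iz_j)$ and $(-i\bar z_j)$, with a zero $2\times2$ corner.

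Its determinant is a homogeneous polynomial of degree $m-2$ in $(\bar\zeta,\zeta)$. By the Schur complement formula and $\sum z_j=-p_0$, the coefficient of $\bar\zeta^{m-2}$ is $\prod_j(-z_j)$ times
$$\sum_jz_j\sum_j\frac{\bar z_j^2}{z_j}-\Big(\sum_j\bar z_j\Big)^2=-p_0\overline{\Phi(3\theta^*)}\ne0.$$
So the Hessian is singular at only finitely many points $\zeta_1,\dots,\zeta_q$ of the unit circle. The border also has rank two, so $\Phi$ is a submersion at $\theta^*$.

Next we suppress these points by a holomorphic factor. For $0<\varrho<1$ let
$$G(\zeta)=\prod_{j=1}^q\frac{\zeta_j-\zeta}{\zeta_j-\varrho\zeta}.$$
Then $G(0)=1$ and $G(\zeta_j)=0$. On the closed unit disc, $|G|\le(2/(1+\varrho))^q$. Fix $\varrho$ so that this bound is at most $e^\eta$.

By compactness there is an $\epsilon\in(0,1)$ with two properties. The map $\Phi$ is a submersion for $|\theta-\theta^*|\le\epsilon$, and the Hessian of $\Psi$ is nonsingular whenever
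$$|\theta-\theta^*|\le\epsilon,\qquad1-\epsilon\le|\zeta|\le1,\qquad|G(\zeta)|\ge e^{-m}.$$
Let $\alpha\ge0$ be smooth and supported within $\epsilon$ of $\theta^*$, with $\alpha(\theta^*)>0$. Let $\kappa$ be smooth and supported in the open unit disc, with $\kappa=1$ for $|\zeta|\le1-\epsilon$. Put $\ell=\lceil\log R\rceil$ and $g=G^\ell\kappa$. Then $g$ and its derivatives of any fixed order are $O(R^{2\eta})$. With $d\zeta$ denoting area measure, define
$$\Gamma(\theta)=R^2\alpha(\theta)\int e^{iR\Psi(\theta,\zeta)}g(\zeta)\,d\zeta,\qquad c_k=\int\Gamma(\theta)e^{-ik\cdot\theta}\,dQ(\theta).$$

The image of $\alpha\,dQ$ under $\Phi$ has a smooth compactly supported density $w$ on the plane, with $w(0)>0$. Since $|g(\xi/R)-1|\le CR^{2\eta-1}|\xi|$,
$$c_0=\int g(\xi/R)w^{\rm ft}(\xi)\,d\xi\to(2\pi)^2w(0)>0,$$
where the Fourier transform is now the planar one. Also $\Gamma=R^2\alpha\,g^{\rm ft}(R\Phi)$, so Parseval's identity gives
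$$\sum_k|c_k|^2\le CR^4\int|g^{\rm ft}(Rz)|^2dz\le CR^{2+4\eta}.$$

The numbers $p_0c_k+\sum_jp_jc_{k-e_j}$ are the Fourier coefficients of $\Phi\Gamma$. We have $\partial_{\bar\zeta}e^{iR\Psi}=(iR/2)\Phi e^{iR\Psi}$, and $G$ is holomorphic. Integration by parts shows that these coefficients equal
$$2iR\iint e^{iR\Psi(\theta,\zeta)-ik\cdot\theta}\alpha(\theta)G(\zeta)^\ell\,\partial_{\bar\zeta}\kappa(\zeta)\,d\zeta\,dQ(\theta).$$
Split the integral by a smooth partition of unity, independent of $R$, into a part on which $|G|<e^{-m}$ and a part on which the Hessian is nonsingular. The first part contributes $O(R^{1-m})$. By (3.9), the second contributes $O(R^{1-(m+2)/2+2\eta})$. Both are $O(R^{-m/2+2\eta})$, uniformly in $k$.

Finally, the derivatives of $\Gamma$ of order $l$ are $O(R^{3+l})$. Hence $c_k=O(R^{-m})$ uniformly for $|k|>R^{1+\eta}$, and we may set these coefficients to zero. Take real parts, divide by $\operatorname{Re}c_0$, and rename $R^{1+\eta}$ as $R$. Since $\eta$ was arbitrary, the lemma follows.

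**Proof of Theorem 4.** We use Le Cam's two-point method; see Tsybakov (2009), Chapter 2. We keep the notation of (3.7). Since $\|u\|_1^2\le\int u^2/q_R$, the chi-square divergence of $q_R+\bar u$ from $q_R$ is at most $C\int u^2/q_R$.

Suppose that $u$ satisfies the conditions in (3.7) and that $n\int u^2/q_R$ is sufficiently small. Then the two laws of the sample have total variation distance at most $1/2$. Under one of them, any estimator therefore errs by at least $|u(x)|/2$ with probability at least $1/4$.

For $m\le6s$, take $R=1$, $U=n^{1/(2s+1)}$ and $u(y)=2cU^{-s}\chi(U(y-x))$. All conditions hold for small $c$.

For $m>6s$, set
$$R=n^{1/(2s(m-1)-4)},\qquad U=R^{m-1+\eta},\qquad a=R^{m/2-2\eta}U^{-s}.$$
With the coefficients from Lemma 4, let
$$u(y)=a\sum_kc_k\,\chi\big(U(y-x-k\cdot\beta)\big).$$
Then
$$\mu*u(y)=a\sum_k\Big(p_0c_k+\sum_{j=1}^mp_jc_{k-e_j}\Big)\chi\big(U(y-x-b_0-k\cdot\beta)\big).$$
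By Lemma 1(a) with $\eta/2$, the terms in each sum have disjoint supports for large $n$. Hence $u(x)=a$ and
$$\|\mu*u\|_{(s)}\le CaR^{-m/2+\eta}U^s=CR^{-\eta}.$$

On the support of $u$ we have $q_R\ge1/(CR)$. Therefore $|u|/q_R\le CaR^{2+\eta}\to0$, and
$$n\int u^2/q_R\le Cna^2R^{3+\eta}/U\le CnR^{4-2s(m-1)-3\eta}=CR^{-3\eta}\to0 .$$
By (1.1),
$$\gamma=\frac{s(m-1)-m/2}{2s(m-1)-4}.$$
Thus $a=n^{-\gamma}R^{-(s+2)\eta}\ge2n^{-\gamma-\eta}$ for large $n$, which completes the proof.
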